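# Language-Maximal Supervision of Non-Deterministic Plants for Modal Logic: Undecidability, Finite Memory and Ackermann-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervisory control of finite non-deterministic plants under requirements in modal logic. A supervisor observes the plant's history, including its states, and disables controllable transitions. It is maximally permissive if it enforces the requirement and its event language contains that of every other supervisor that does so. We prove that the existence of such a supervisor is undecidable, already for one fixed formula, over four events, of the logic of van Hulst, Reniers and Fokkink. Nevertheless, for every μ-calculus requirement, if a maximally permissive supervisor exists, then a finite-state one exists and can be computed. For conjunctions of nonblocking conditions with a formula without least fixpoints, existence is decidable and Ackermann-complete. Finally, suppose that a solution may be any finite controlled system related to the plant by partial bisimulation. Then the existence of a solution with the greatest language is decidable in exponential space for the whole μ-calculus.

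## 1 Introduction

This paper investigates the cost of separating plant and controller when the plant is non-deterministic and the requirement is modal. Van Hulst, Reniers and Fokkink [13] note that a controller which only synchronizes on events is too weak in this setting. They therefore synthesize a *controlled system*, a single model that replaces both plant and controller, and they make it greatest in the simulation preorder. Such a model may contain several copies of one plant transition, each with a different future. A device that only disables transitions cannot create these copies.

It is natural to ask whether separation can be restored by giving the controller more information. We give it all the information there is: our *supervisors* see the whole history of states and events, have unlimited memory, and may disable individual controllable transitions. We measure permissiveness as Ramadge and Wonham do [23], by inclusion of event languages.

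Fig. 1 shows what happens. A print server hands each job to one of two printers, and at least one printer must be held in reserve. A supervisor can allow *job start colour* or *job start mono*, but not both, so no supervisor is maximally permissive. A controlled system can allow both, by adding a third *job*-transition after which *start* is disabled.

```
         job          start          colour
   x ---------> y1 ----------> z1 -----------> done
   |     job          start          mono
   +----------> y2 ----------> z2 -----------> done
```

**Fig. 1.** Only *start* is controllable, and only $x$ has the property *choice*. The requirement is $\Box(\neg\mathit{choice}\vee\langle\mathit{job}\rangle[\mathit{start}]\mathit{false})$.

Now let an initial event lead non-deterministically to one of two identical servers. A supervisor can reserve a different printer in each, and then no trace is lost. Thus the *number* of histories with a given trace is a resource, which the plant produces and the supervisor spends. This makes synthesis for a finite plant an infinite-state problem.

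We obtain four results, all for finite plants and for permissiveness measured by language inclusion. The lower bounds use two formulas from the logic of [13]:

$$f_1=\Box(\neg\mathit{choice}\vee\langle u\rangle[c]\mathit{false}),\qquad f_2=f_1\wedge\Diamond\,\mathit{marked}.$$

1. The existence of a maximally permissive supervisor is undecidable for the fixed requirement $f_2$ (Theorem 6).
2. For every μ-calculus requirement, if a maximally permissive supervisor exists, then a finite-state one exists and can be computed (Theorem 4). Its size has no computable bound.
3. For requirements $g\wedge\Box\Diamond m_1\wedge\dots\wedge\Box\Diamond m_d$, where $g$ has no least fixpoints and the $m_j$ are state properties, existence is decidable and Ackermann-complete. Hardness holds for the fixed requirement $f_1$ (Theorems 4 and 5).
4. For finite controlled systems, existence is decidable in exponential space for every μ-calculus requirement (Theorem 7).

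So in conjunction with $f_1$, the problem is decidable if a marked state must be reachable from everywhere, and undecidable if it need only be reachable from the initial state. Moreover, the freedom to copy transitions that is adopted in [13] turns an undecidable problem into a decidable one.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 defines the synthesis construction, which is proved correct in Section 5. Section 6 contains the lower bounds, and Section 7 treats controlled systems.

## 2 Related Work

We compare with earlier work on three points: the form of a solution, the order on solutions, and the proof methods.

The existence of *some* controller for a branching-time requirement is decidable by tree automata. This is known for controllers that prune the unfolding of the plant [17], under partial observation [1], and for non-deterministic controllers [2]. Maximal permissiveness is not required there. The familiar undecidability results of supervisory control involve several partially informed controllers [26]. Ours involves a single, fully informed one.

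Branching-time requirements need not have a maximally permissive solution [7]. The closest earlier result is by Pinchinat and Riedweg [21], who compute maximally permissive controllers for μ-calculus objectives whenever they exist. Their method expresses the comparison of controllers in a decidable logic on trees. This approach settles our problem for deterministic plants, where language inclusion is inclusion between subtrees of the unfolding. For non-deterministic plants, language inclusion relates different branches of the unfolding, and Theorem 6 excludes any effective reduction to such a logic. Maximality in the simulation preorder is obtained for non-deterministic plants in [13, 14], for a restricted modal logic, and recently by Wang et al. [28], for similarity control with required events. We know of no earlier treatment of language maximality for state-observing supervisors and modal requirements.

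Our upper bounds combine signatures for parity conditions [8, 27] with the finite reachability trees of well-structured systems [10]. Populations of tokens that read a common word occur in population control [4] and in explorable automata [11]. There the number of tokens is fixed in advance, whereas our plants create tokens. The lower bounds start from reset counter machines [25] and use the budget technique of [6, 19]. Section 7 uses the relation between parity conditions and bounded counters [3, 5], together with Kirsten's limitedness theorem [16].

## 3 Definitions

Throughout, $\mathcal E$ is a finite set of events, each of which is either controllable or uncontrollable, and $\mathcal P$ is a set of state properties. Definitions 1 and 3 follow [13].

**Definition 1.** A *Kripke-LTS* is a tuple $k=(X,L,\to,x_0)$ with states $X$, a labelling $L:X\to2^{\mathcal P}$, transitions ${\to}\subseteq X\times\mathcal E\times X$ and an initial state $x_0$. A *history* is a finite path from $x_0$, and its *trace* is its sequence of events. The *language* of $k$ is the set of traces of its histories. A *plant* is a finite Kripke-LTS.

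There are two ways to restrict a plant. The first keeps plant and controller apart.

**Definition 2.** A *supervisor* for a plant $k$ is a non-empty prefix-closed set $V$ of histories that is closed under extension by uncontrollable transitions. The *closed loop* $V/k$ is the subtree of the unfolding of $k$ with node set $V$. The language of $V$ is that of $V/k$. The supervisor is *finite-state* if $V$ is a regular set of sequences of transitions.

**Definition 3.** A *controlled system* for $k$ is a finite Kripke-LTS $s$ with a *partial bisimulation* to $k$. This is a relation $R$ that relates the initial states and satisfies, for all $(y,x)\in R$:

1. $y$ and $x$ have the same label;
2. every $y\xrightarrow{e}y'$ is matched by some $x\xrightarrow{e}x'$ with $(y',x')\in R$;
3. every uncontrollable $x\xrightarrow{e}x'$ is matched by some $y\xrightarrow{e}y'$ with $(y',x')\in R$.

**Definition 4.** A *requirement* is a closed, guarded formula of the modal μ-calculus, with its usual semantics:

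$$f::=\mathit{true}\mid\mathit{false}\mid p\mid\neg p\mid f\wedge f\mid f\vee f\mid[e]f\mid\langle e\rangle f\mid Z\mid\mu Z.f\mid\nu Z.f.$$

We write $\Box f$ for $\nu Z.(f\wedge\bigwedge_e[e]Z)$ and $\Diamond f$ for $\mu Z.(f\vee\bigvee_e\langle e\rangle Z)$. A *nonblocking requirement* has the form

$$g\wedge\Box\Diamond m_1\wedge\dots\wedge\Box\Diamond m_d,$$

where $d\ge0$, each $m_j$ is in $\mathcal P$, and $\mu$ does not occur in $g$.

The part $g$ may use invariants, existential modalities, deadlock-freeness and unrestricted disjunction. We can now state the problem.

**Definition 5.** Given a plant $k$ and a requirement $f$, a *solution* is a supervisor $V$ with $V/k\models f$. It is *maximally permissive* if its language contains the language of every solution. The *existence problem* asks whether there is a maximally permissive solution.

Let $K^\uparrow$ be the union of the languages of all solutions. A solution is maximally permissive exactly when its language is $K^\uparrow$.

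We write $F_\omega$ for the Ackermann function. The class ACK consists of the problems solvable in time $F_\omega(\pi(n))$ for some primitive recursive $\pi$, and hardness refers to primitive recursive reductions [24]. An infinite sequence of priorities, drawn from a finite set of positive integers, satisfies the *parity condition* if the largest priority occurring infinitely often is even.

## 4 Synthesis

The construction has three steps. The first describes all solutions by a finite set of local rules. The second computes $K^\uparrow$ and builds it into those rules. The third searches for a finite *plan*, which coordinates the decisions taken at different histories with the same trace.

**Definition 6.** A *scheme* for $k$ has a finite set $Q$ of *modes*. Each mode $q$ has a plant state $x_q$ and a set of *rules*, and some modes with $x_q=x_0$ are *initial*. A rule of $q$ is a set $r\subseteq\mathcal E\times Q$ that is mapped injectively into the transitions of $k$ by $(e,q')\mapsto(x_q,e,x_{q'})$. The image must contain all uncontrollable transitions from $x_q$.

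In a *parity scheme* every mode also has a priority. In a *marking scheme* some modes are designated as marked.

**Definition 7.** A *run* is a rooted graph whose nodes carry modes and whose edges carry events. Each node uses one rule $r$ of its mode: it has one $e$-edge to a node of mode $q'$ for each $(e,q')\in r$, and no other edges. Nodes unreachable from the root are discarded. A run is *initial* if the mode of its root is initial.

A run of a parity scheme is *proper* if all its infinite paths satisfy the parity condition. A run of a marking scheme is *proper* if a marked node is reachable from every node.

Unfolding a proper run into a tree, or moving its root to another node, gives a proper run. The paths from the root of an initial run $\rho$ correspond bijectively to the histories of a supervisor $V_\rho$, which is finite-state if $\rho$ is finite. A scheme *represents* $f$ if the solutions are exactly the supervisors $V_\rho$ with $\rho$ proper and initial.

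To *trim* a scheme, delete every mode from which there is no proper run, and every rule that mentions such a mode. This removes no proper run. For each remaining mode $q$, fix a finite proper run $D_q$ from $q$, called its *fallback*. Lemma 1 shows that this can be done.

**Definition 8.** Let $K$ be a non-empty prefix-closed regular language. The *restriction* of a scheme to $K$ is obtained in three steps.

- Pair each mode with a non-empty residual $w^{-1}K$. We write $K_q$ for the residual of a new mode $q$. Initial modes have residual $K$.
- Discard each rule of $q$ that uses an event $e\notin K_q$. In the other rules, give each element $(e,q')$ the residual $K_{q'}=e^{-1}K_q$.
- Trim the result. Priorities and marks are inherited.

If a scheme represents $f$, then the proper initial runs of its restriction define exactly the solutions whose language is contained in $K$. The difficulty is to generate all of $K$. A plan does this by keeping track of finitely many histories, called tokens, for each trace.

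**Definition 9.** A *plan* for a restricted scheme has a finite set of *stages*, with an initial stage $h_0$. The stages $h$ have pairwise disjoint, finite, non-empty sets $N_h$ of *tokens*. Each token has a mode and a rule of that mode. All tokens of $h$ have the same residual $K_h$, and $N_{h_0}$ is a single token with an initial mode.

An *$e$-child* of $h$ is a pair $(n,q')$ such that $n\in N_h$ and $(e,q')$ is in the rule of $n$. Its mode is $q'$. For every stage $h$ and every event $e\in K_h$, the plan specifies

- a stage $h\cdot e$, and
- a mode-preserving injection from $N_{h\cdot e}$ into the $e$-children of $h$.

Children outside the image of this injection are *spare*.

The *induced run* of a plan consists of the tokens and disjoint copies of the fallbacks. Its root is the token of $h_0$. Each $e$-child $(n,q')$ gives an $e$-edge from $n$. This edge leads to the token that is mapped to the child or, if the child is spare, to the root of $D_{q'}$.

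**Definition 10.** A plan for a parity scheme is *valid* if its induced run is proper. Its *outcome* is that run.

A plan for a marking scheme is *valid* if from every stage one can reach a stage that has a marked token or a spare child. Call a token *blocked* if the edges just defined give no path from it to a marked node. The *outcome* is obtained from the induced run by redirecting each edge into a blocked token to the fallback for that token's mode.

The synthesis procedure computes $K^\uparrow$ and reports failure if it is empty. Otherwise it restricts a scheme representing $f$ to $K^\uparrow$, enumerates plans by increasing number of tokens, and returns the outcome of the first valid one. For a nonblocking requirement it uses a marking scheme, and reports failure once the bound of Theorem 2 is exceeded. For other requirements it uses a parity scheme, and the enumeration has no bound.

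## 5 Correctness

We prove effectiveness, termination, and finally validity and maximality. The first two lemmas concern the preparatory steps and rest on standard automata theory.

**Lemma 1.** *The following can be done in elementary time.*

1. *Given $k$ and $f$, compute a parity scheme representing $f$.*
2. *If $f$ is a nonblocking requirement, compute a marking scheme representing $f$.*
3. *Given a scheme of either kind, trim it and compute fallbacks.*

*Proof.* (1) Supervisors are subtrees of the unfolding of $k$, which has bounded degree. Those that satisfy $f$ are recognized by an alternating parity tree automaton [8], and hence by a non-deterministic one of exponential size [20]. Take as modes the pairs of an automaton state and a plant state, and as rules the automaton's transitions.

(2) Apply this translation to $g$. As $g$ has no least fixpoints, the alternating automaton has a trivial acceptance condition. The subset construction therefore gives modes and rules whose initial runs define exactly the solutions for $g$. If $d=0$, mark all modes.

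Otherwise, call a mode *complete* if its plant state carries all of $m_1,\dots,m_d$, and forbid the empty rule at all other modes. Add to each mode an index $j\in\{1,\dots,d\}$, initially $1$. The index is passed on to the successors, and it is advanced cyclically when the current plant state carries $m_j$. Mark the complete modes, and the modes with index $d$ whose plant state carries $m_d$.

Suppose that every node of a run for $g$ can reach every $m_j$. Its leaves are then complete, so it uses no forbidden rule. From any node, go to a nearest node that carries $m_j$, where $j$ is the current index. If that node is unmarked, move to a successor, which has index $j+1$, and repeat. This reaches a marked node.

Conversely, take a node of a proper run and go to a marked node. If that node is not complete, it has a successor with index $1$. A path from this successor to a marked node either ends in a complete mode or visits all of $m_1,\dots,m_d$. So every node can reach every $m_j$.

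(3) The proper tree runs from a given mode form a regular tree language, with an automaton of elementary size. By Rabin's theorem [22] we can test it for emptiness and, if it is non-empty, compute a finite graph whose unfolding belongs to it. ∎

**Lemma 2.** *The language $K^\uparrow$ is regular, and an automaton for it can be computed in elementary time.*

*Proof.* Take a trimmed parity scheme representing $f$. View it as a word automaton in which all modes accept, with $q\xrightarrow{e}q'$ whenever $(e,q')$ occurs in a rule of $q$. It accepts every trace of every proper initial run.

Conversely, take a finite path from an initial mode. Make a chain of fresh nodes that use the rules witnessing its steps, and send the last edge and all side edges to fallbacks. Every infinite path ends in a fallback, so this run is proper. Its language contains the trace of the given path. ∎

For Theorems 1–3, fix a non-empty prefix-closed regular language $K$, and the restriction to $K$ of a scheme representing $f$.

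The first theorem shows that the search succeeds on every positive instance. We use the following characterization [8, 27]. A *signature* is a tuple of ordinals indexed by the odd priorities in decreasing order, and signatures are ordered lexicographically. Let $\ge_p$ compare only the components with index at least $p$. All infinite paths of a graph satisfy the parity condition if and only if its nodes can be given signatures such that, for every edge from a node $n$ of priority $p$ to a node $n'$,

$$\mathrm{sig}(n)\ge_p\mathrm{sig}(n'),\quad\text{with strict inequality if $p$ is odd.}\tag{1}$$

**Theorem 1.** *If the scheme is a parity scheme and some solution has language $K$, then there is a valid plan.*

*Proof.* Let $\tau$ be a proper initial tree run with language $K$, equipped with signatures satisfying (1). For $w\in K$, let $T_w$ be the finite, non-empty set of nodes with trace $w$. Write $y\sqsubseteq w$ if there is a mode-preserving injection $\iota:T_y\to T_w$ with

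$$\mathrm{sig}(n)\le\mathrm{sig}(\iota(n))\quad\text{for all }n\in T_y.$$

There are finitely many modes, and the signatures are well-ordered. Pairs of a mode and a signature, compared by equality of modes and order of signatures, are therefore well-quasi-ordered. By Higman's lemma [12], so are finite sequences of such pairs under embedding. Hence every infinite sequence of words in $K$ has an earlier member that is $\sqsubseteq$ a later one.

Let $H$ be the set of words in $K$ that have no prefixes $y,z$ with $|y|<|z|$ and $y\sqsubseteq z$. This set is prefix-closed, contains the empty word, and has no infinite branch. By König's lemma it is finite.

Take $H$ as the set of stages, with the empty word as the initial stage. The tokens of $w$ are the nodes of $T_w$, with the rules they use in $\tau$. The $e$-children of $w$ can then be identified with $T_{we}$. For $w\in H$ and $we\in K$ there are two cases.

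- If $we\in H$, let $w\cdot e=we$, with the identity as injection.
- Otherwise $y\sqsubseteq we$ for some prefix $y$ of $w$. Let $w\cdot e=y$, with an injection that witnesses this.

An edge from a token $n$ to a token $n'$ in the induced run replaces an edge of $\tau$ from $n$ to $\iota(n')$, where $\mathrm{sig}(n')\le\mathrm{sig}(\iota(n'))$. Thus (1) holds on all edges between tokens, and every infinite path of tokens satisfies the parity condition. Every other infinite path eventually stays in a fallback. So the induced run is proper. ∎

This proof gives no bound on the plan, because nothing controls the size of the signatures. For marking schemes we can do without signatures. The reason is that a spare child is sent to a fallback, where it reaches a marked node. So a strict increase in the population already counts as progress, and only exact repetitions need care.

We use the length function theorem for Dickson's lemma [9, 24]. There is a primitive recursive $\pi$ with the following property. Let $v_0,v_1,\dots$ be a sequence in $\mathbb N^m$ in which the entries of $v_i$ are at most $b^i$, and suppose there are no $i<j$ with $v_i\le v_j$. Then the sequence has length at most $F_\omega(\pi(m+b))$.

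**Theorem 2.** *Suppose that the scheme is a marking scheme whose rules have at most $b\ge2$ elements, and let $\ell=F_\omega(\pi(|Q|+b))$. If some solution has language $K$, then there is a valid plan with at most $(b|\mathcal E|)^{\ell+1}$ tokens.*

*Proof.* Let $\tau$ be a proper initial tree run with language $K$, and define $T_w$ as before. Let $\mathrm{pop}(w)\in\mathbb N^Q$ count the nodes of $T_w$ by mode. Let $\mathrm{dist}(w)$ be the least length of a word $z$ such that $T_{wz}$ contains a marked node. It is finite because $\tau$ is proper.

For each vector $v$ in the range of $\mathrm{pop}$, choose a word $\mathrm{rep}(v)$ that minimizes $\mathrm{dist}$ among the words with population $v$. Define

$$\mathrm{rank}(v)=\mathrm{dist}(\mathrm{rep}(v)),\qquad v*e=\mathrm{pop}(\mathrm{rep}(v)\,e)\quad\text{if }\mathrm{rep}(v)\,e\in K.$$

Suppose that $\mathrm{rank}(v)>0$, and let $e$ be the first event of a shortest word leading from $\mathrm{rep}(v)$ to a marked node. Then

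$$\mathrm{rank}(v*e)\le\mathrm{dist}(\mathrm{rep}(v)\,e)<\mathrm{rank}(v).\tag{2}$$

Put $v_\varepsilon=\mathrm{pop}(\varepsilon)$ and $v_{we}=v_w*e$. Modes determine residuals, so by induction $w$ and $\mathrm{rep}(v_w)$ have the same residual. Hence $v_w$ is defined exactly for $w\in K$. Its entries sum to at most $b^{|w|}$.

Let $H$ be the set of words in $K$ that have no prefixes $y,z$ with $|y|<|z|$ and $v_y\le v_z$. By the length function theorem, these words have length at most $\ell$.

Take $H$ as the set of stages. The tokens of $w$ are a fresh copy of $T_{\mathrm{rep}(v_w)}$, with the rules used in $\tau$. This gives the stated bound on the number of tokens. The $e$-children of $w$ are counted by $v_{we}$. If $we\in H$, let $w\cdot e=we$. If $we\in K\setminus H$, let $w\cdot e$ be a prefix $y$ of $w$ with $v_y\le v_{we}$. In both cases a mode-preserving injection exists, and we take any one.

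We show by induction on $\mathrm{rank}(v_w)$ that stage $w$ reaches a stage with a marked token or a spare child. If the rank is $0$, then $w$ has a marked token. Otherwise take $e$ as in (2). If some $e$-child of $w$ is spare, we are done. If none is spare, then stage $w\cdot e$ has exactly the population $v_{we}$. This has smaller rank, so the induction hypothesis applies. ∎

It remains to show that the outcome of a valid plan satisfies the requirement and loses no trace.

**Lemma 3.** *Let $h$ be a stage of a plan and let $w\in K_h$. Then $h\cdot w$ is defined, and each of its tokens is reached from some token of $h$ by a path of tokens with trace $w$.*

*Proof.* Each token of $h\cdot e$ is mapped to an $e$-child of $h$, so it has an incoming $e$-edge from a token of $h$. In particular, $K_{h\cdot e}=e^{-1}K_h$. The claim follows by induction on $w$. ∎

**Theorem 3.** *The outcome of a valid plan defines a finite-state solution with language $K$.*

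*Proof.* The outcome is a finite initial run of the restricted scheme. It therefore defines a finite-state supervisor whose language is contained in $K$. We must show that it is proper and generates every word of $K$. For a parity scheme, the first holds by definition. The second follows from Lemma 3, since stages are non-empty.

Consider a marking scheme and a stage $h$. By validity, some stage $h\cdot w$ has a token that is marked or has an edge to a fallback. This token is not blocked, and by Lemma 3 it is reachable from a token of $h$. Thus every stage has an unblocked token. In particular, the root is unblocked.

A path that ends in a marked node or an unblocked token contains no blocked token, so it survives the redirection. Hence the unblocked tokens still reach marked nodes. The nodes of the fallbacks do so too, and the blocked tokens have become unreachable. So the outcome is proper.

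Finally, for $w\in K$, Lemma 3 gives a path with trace $w$ from the root to an unblocked token of $h_0\cdot w$. This path also survives. ∎

**Theorem 4.** *For every plant and every requirement, if a maximally permissive solution exists, then the synthesis procedure returns a finite-state one. For nonblocking requirements the procedure always terminates, and the existence problem is in ACK.*

*Proof.* Apply Theorems 1–3 with $K=K^\uparrow$, noting that validity of a plan is a decidable property of a finite graph. By Lemmas 1 and 2, the restricted scheme is computed in elementary time. For marking schemes, the search takes time elementary in the size of the scheme and the bound of Theorem 2. The class ACK is closed under such overheads [24]. ∎

## 6 Hardness

We now simulate counters by numbers of histories.

A *reset machine* $M$ has finitely many locations, counters and instructions. An instruction leads from one location to another and performs $\mathit{inc}_i$, $\mathit{dec}_i$ or $\mathit{reset}_i$. A decrement is possible only if counter $i$ is positive, and a reset sets it to zero. Computations start in an initial location with all counters zero. Deciding whether a reset machine has an infinite computation is ACK-hard [24, 25].

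A counter that is never incremented provides a no-op (resetting it) and an impossible instruction (decrementing it). Using these, we normalize $M$ in two ways:

- every location has exactly two outgoing instructions, which are distinct but may have the same effect;
- both instructions at the initial location are no-ops with the same target.

Larger choices become finite binary trees of no-ops. This preserves the existence of an infinite computation, and of one that visits a given location.

**Definition 11.** Let $\Sigma$ consist of the instructions of $M$, a letter $\mathit{test}_i$ for each counter $i$, and a letter $\#$. The plant $k_M$ has events $\Sigma\cup\{u,c\}$, of which only $c$ is controllable.

Its *main states* are the locations of $M$, a state $\mathit{unit}_i$ for each counter, and a state $\top$. All main states except $\top$ have the property *choice*. The initial state is the initial location. Each main state $x$ has the *options* listed below, and each option $o$ contributes states and transitions $x\xrightarrow{u}o\xrightarrow{c}\bar o$.

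| Main state | Option $o$ | Transitions from $\bar o$ |
|---|---|---|
| a location | each of its two instructions $\delta$ | On $\delta$ to the target of $\delta$, and also to $\mathit{unit}_i$ if $\delta$ performs $\mathit{inc}_i$. On every other letter of $\Sigma$ to $\top$, except that there is no $\mathit{test}_i$-transition if $\delta$ performs $\mathit{dec}_i$. |
| $\mathit{unit}_i$ | $\mathit{keep}_i$ | To $\mathit{unit}_i$ on every instruction that does not perform $\mathit{reset}_i$. |
| $\mathit{unit}_i$ | $\mathit{pay}_i$ | To $\top$ on $\mathit{test}_i$. |
| $\top$ | a single option | To $\top$ on every letter of $\Sigma$. |

A history ending in a main state *selects* an option if the supervisor enables $c$ after that option. Since $u$ is uncontrollable, a supervisor enforces $f_1$ exactly when each of its histories ending in a *choice* state selects at most one option.

Let $K_M$ be the set of prefixes of words in $(u\,c\,\Sigma)^*$. It contains every trace of $k_M$. A history ending in $\top$ can generate all continuations of its trace within $K_M$.

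Selecting an instruction $\delta$ thus takes care of all continuations except $\delta$ itself and, for a decrement, the corresponding test. That test has to be paid for with a unit.

**Lemma 4.** *Every solution for $f_1$ with language $K_M$ gives an infinite computation of $M$, and conversely. In both directions, the locations that occur in the supervisor are exactly those visited by the computation.*

*Proof.* Let $V$ be such a solution. We construct a computation with configurations $(p_n,a_n)$, where $a_n(i)$ is the value of counter $i$, together with words $w_n\in(u\,c\,\Sigma)^n$. We maintain the following invariant on the histories of $V$ with trace $w_n$:

- exactly one of them, the *leader*, ends in a location, and this location is $p_n$;
- at most $a_n(i)$ of them end in $\mathit{unit}_i$;
- none of them ends in $\top$.

This holds for $n=0$. Given the invariant for $n$, only the leader can generate $w_n\,u\,c\,\#$, which is in $K_M$. So the leader selects an instruction $\delta_n$, and by $f_1$ it selects no other.

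If $\delta_n$ performs $\mathit{dec}_i$, then $w_n\,u\,c\,\mathit{test}_i$ can be generated only by a history that selects $\mathit{pay}_i$. Hence $a_n(i)\ge1$, and at most $a_n(i)-1$ histories select $\mathit{keep}_i$. In every case, then, $\delta_n$ can be executed.

Let $(p_{n+1},a_{n+1})$ be the resulting configuration, and put $w_{n+1}=w_n\,u\,c\,\delta_n$. On the letter $\delta_n$, the leader moves to $p_{n+1}$ and creates one new unit if $\delta_n$ is an increment. Kept units survive unless their counter is reset. No other history continues. This proves the invariant for $n+1$.

A location is entered only through an option of a location. So the leaders are the only histories of $V$ that end in locations.

Conversely, take an infinite computation with instructions $\delta_0,\delta_1,\dots$, and define $w_n$ as above. Define a supervisor as follows.

- The leader with trace $w_n$ selects $\delta_n$.
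- The histories with trace $w_n$ that end in $\mathit{unit}_i$ select $\mathit{keep}_i$, except that one of them selects $\mathit{pay}_i$ instead if $\delta_n$ performs $\mathit{dec}_i$.
- Histories ending in $\top$ select their only option. Nothing else is selected.

By induction, exactly $a_n(i)$ histories with trace $w_n$ end in $\mathit{unit}_i$, so the payments are possible. This supervisor enforces $f_1$ and generates every $w_n$. Any word of $K_M$ that is not a prefix of some $w_n$ begins with $w_n\,u\,c\,\sigma$, for some $n$ and some $\sigma\ne\delta_n$. The leader or the paying unit reaches $\top$ with that trace, so the word is generated. ∎

**Lemma 5.** *For $k_M$ and $f_1$ we have $K^\uparrow=K_M$. The same holds for $f_2$ if a location labelled marked is reachable in the control graph of $M$.*

*Proof.* Let $\delta$ be either initial instruction. Select $\delta$, and always select the option of $\top$. For $f_2$, also select the instructions along a path in the control graph to the marked location, ignoring the counters. Select nothing else.

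This is a solution, and it generates every word of $K_M$ that does not begin with $u\,c\,\delta$. The two choices of $\delta$ together cover $K_M$. ∎

The alphabet can be reduced to $\{u,c,0,1\}$. Give the letters of $\Sigma$ distinct binary codes of equal length, and replace each $\Sigma$-transition by a chain of uncontrollable transitions through fresh unlabelled states. The supervisors of the two plants correspond bijectively, and the correspondence preserves and reflects $f_1$, $f_2$ and inclusion of languages.

No state has two $c$-transitions. The next two lower bounds therefore also hold for supervisors that disable events rather than single transitions.

**Theorem 5.** *The existence problem for nonblocking requirements is ACK-complete. It is ACK-hard for the fixed requirement $f_1$ and plants with four events, of which one is controllable.*

*Proof.* By Lemmas 4 and 5, $k_M$ has a maximally permissive solution for $f_1$ exactly when $M$ has an infinite computation. The upper bound is Theorem 4. ∎

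**Theorem 6.** *The existence problem is undecidable, and in fact $\Sigma^0_1$-complete. This holds already for the fixed requirement $f_2$ and plants with four events, of which one is controllable.*

*Proof.* Membership in $\Sigma^0_1$ follows from Theorems 3 and 4. For hardness, take a deterministic two-counter machine $C$, started with empty counters. Following the budget technique of [6, 19], we build a reset machine $M$ with counters $x_1,x_2,\mathit{time},\mathit{budget}$. To *move* a unit means to decrement one counter and then increment another.

1. Increment *budget* any number of times, and go to the location *goal*.
2. At *goal*, reset $x_1$, $x_2$ and *time*.
3. Simulate $C$ from its initial location, moving a unit from *budget* to *time* before each step. An increment of $x_j$ moves a unit from *budget* to $x_j$. A test either moves a unit from $x_j$ to *budget* and takes the non-zero branch, or resets $x_j$ and takes the zero branch.
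4. When $C$ halts, move any number of units from the other counters to *budget*, and return to *goal*.

We claim that $C$ halts if and only if $M$ has an infinite computation that visits *goal*. If $C$ halts in $n$ steps, then a budget of $2n$ allows a faithful simulation. Step 4 can restore that budget, so the simulation can be repeated forever.

Conversely, consider an infinite computation that visits *goal*. From that visit on, the sum of the four counters, measured between moves, never increases. Each simulated step raises *time*, and each move in step 4 raises *budget*. So every pass through steps 2–4 is finite, and there are infinitely many passes. The sum is eventually constant, and from then on only counters with value zero are reset. Any later pass is a faithful halting computation of $C$.

Normalize $M$, and give the property *marked* to *goal* only. This location is reachable in the control graph. By Lemmas 4 and 5, $k_M$ has a maximally permissive solution for $f_2$ exactly when $C$ halts. ∎

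**Corollary 1.** *Consider the number of states of a smallest maximally permissive solution, on plants that have one. For $f_1$ it has no primitive recursive bound in the size of the plant. For $f_2$ it has no computable bound.*

*Proof.* Whether a given finite-state supervisor is a solution with language $K^\uparrow$ can be checked in elementary time. Trying all supervisors up to such a bound would contradict Theorem 5 or Theorem 6. ∎

On these instances the synthesis problem of [13] is trivial. Add to every *choice* state a third $u$-successor, with no properties and no transitions. The result is a controlled system that satisfies the requirement and simulates the entire plant. So even when a simulation-greatest controlled system is given, it is undecidable whether some supervisor enforces the same requirement with the same language.

## 7 Controlled Systems

In this section, the solutions in Definition 5 are replaced by the controlled systems that satisfy $f$. Histories can now be copied freely, so their number no longer matters. What remains is a question about bounded delays.

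We use the automata of Janin and Walukiewicz [15], which can be computed in exponential time (see also [18]). The automaton for $f$ has a finite set $B$ of states with priorities, an initial state $b_0$, and a set of *clauses* for each state. A clause consists of a conjunction of literals and a set $B_e\subseteq B$ for each event $e$.

Acceptance of a Kripke-LTS $s$ is defined by a parity game. At position $(y,b)$, Verifier picks a clause of $b$ whose literals hold in the state $y$. For each $e$ she also picks a relation $Z_e$ between the $e$-successors of $y$ and $B_e$, in which every element of either set occurs. Refuter picks the next position from some $Z_e$. A player who cannot move loses. Then $s\models f$ exactly when Verifier wins from the initial state of $s$ and $b_0$.

**Definition 12.** The graph $G$ has vertices $(x,b,\gamma)$, where $x$ is a plant state and $\gamma$ is a clause of $b$ whose literals hold in $x$. Such a vertex has the priority of $b$, and it is initial if $x=x_0$ and $b=b_0$. It has an $e$-edge to $(x',b',\gamma')$ whenever $x\xrightarrow{e}x'$ and $b'$ is in the set $B_e$ of $\gamma$. Its *demands* are:

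- for each $e$ and each $b'\in B_e$, an $e$-edge to a vertex with second component $b'$;
- for each uncontrollable $x\xrightarrow{e}x'$, an $e$-edge to a vertex with first component $x'$.

A *realization* is a finite rooted graph with an event-preserving homomorphism into $G$, such that every node meets the demands of its image and every infinite path satisfies the parity condition.

**Lemma 6.** *The languages of the controlled systems that satisfy $f$ are exactly the languages of the realizations rooted at initial vertices.*

*Proof.* Label a realization through the first components of its vertices. Relating each node to that component is a partial bisimulation. Verifier wins by playing the clause of the current node and relating each successor to its second component.

Conversely, take a controlled system that satisfies $f$, a partial bisimulation $R$, and a positional winning strategy for Verifier. Starting from the initial triple, generate a graph with an $e$-edge from $(y,x,b)$ to $(y',x',b')$ whenever

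$$y\xrightarrow{e}y',\qquad x\xrightarrow{e}x',\qquad (y',x')\in R,\qquad (y',b')\in Z_e,$$

where $Z_e$ is the relation played at $(y,b)$. Map $(y,x,b)$ to $(x,b,\gamma)$, where $\gamma$ is the clause played there.

Every successor $y'$ has a partner $x'$ by Definition 3(2), and a partner $b'$ by the condition on $Z_e$. So every transition lifts, and the language is preserved. Every $b'\in B_e$ has a partner $y'$, and so does every uncontrollable successor $x'$, by Definition 3(3). So the demands are met. Infinite paths are plays consistent with the strategy, and hence satisfy the parity condition. ∎

Equip $G$ with one counter for each odd priority, initially zero. Entering a vertex of priority $p$ resets the counters below $p$, and increments counter $p$ if $p$ is odd. A path is *$N$-bounded* if no counter exceeds $N$ on it. With all vertices accepting, this is a nested distance desert automaton. By Kirsten's theorem [16], one can decide in polynomial space whether such an automaton is *limited*, that is, whether there is an $N$ such that every accepted word has an $N$-bounded accepting path.

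**Theorem 7.** *Given a plant and a requirement $f$, one can decide in exponential space whether the controlled systems that satisfy $f$ include one with a greatest language. For fixed $f$ and $\mathcal E$, polynomial space suffices.*

*Proof.* Consider the parity game on $G$ in which Refuter names a demand and Verifier picks an edge that meets it. A realization gives Verifier a winning strategy from each of its vertices, so the losing vertices can be deleted from $G$. A positional winning strategy then gives a subgraph $D$, on all remaining vertices, that meets all demands and satisfies the parity condition.

Let $K$ be the language of $G$ from its initial vertices. Any finite path of $G$ becomes a realization if each of its nodes is given the edges that its vertex has in $D$, leading into a copy of $D$. By Lemma 6, $K$ is therefore the union of the languages of all solutions.

We claim that a solution with language $K$ exists if and only if, for some initial vertex $g$ and some $N$, every word of $K$ has an $N$-bounded path from $g$.

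Suppose first that a realization with $N$ nodes, rooted at an initial vertex, has language $K$. If counter $p$ exceeded $N$ on one of its paths, then some node of odd priority $p$ would be entered twice with no larger priority in between. The resulting cycle would violate the parity condition. So all its paths are $N$-bounded.

Conversely, given $g$ and $N$, pair the vertices of $G$ with counter values up to $N$, and keep the edges that cause no overflow. Root this graph at $g$ with zero counters, and add edges into $D$ as above. All demands are met. An infinite path either enters $D$, or keeps its counters bounded and so satisfies the parity condition. We obtain a realization with language $K$, which proves the claim.

For each initial vertex $g$ it now suffices to test that the language from $g$ is $K$ and that the automaton started in $g$ is limited. These tests, and the parity game, need space polynomial in the size of $G$. That size is exponential in general, and polynomial in the plant for fixed $f$ and $\mathcal E$. ∎

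## 8 Conclusions

For finite non-deterministic plants and permissiveness measured by language inclusion, the form of a solution determines what can be decided. For finite controlled systems, the existence of a maximally permissive solution is decidable for the whole μ-calculus. For state-observing supervisors it is undecidable, already within the logic of [13]. Finite memory nevertheless always suffices, and the nonblocking requirements form a decidable, Ackermann-complete case.

Two questions remain open. We have not shown that the exponential space bound of Theorem 7 is optimal. Nor do our results settle the existence problem when supervisors are compared by simulation of their closed loops.
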